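\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Xs}{\mathcal{X}_{\mathrm{s}}}
\newcommand{\LH}{L^{(H)}_{\star}}
\newcommand{\Lone}{L^{(H)}_{\star;1}}
\allowdisplaybreaks

\title{Sharp Rates for Recovering Optimal State Feedback from Disturbance
Response Controllers, with and without Average Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zheng, Li and Li showed that, for the unconstrained Linear Quadratic
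Regulator (LQR) on a stable or pre-stabilized plant, the first coefficient
$\Lone$ of the optimal $H$-order disturbance response controller lies within
$O(e^{-\rho H})$ of the optimal gain $K_\star$. Here $\rho$ is a decay rate
common to the open and the closed loop. They asked whether such a relationship
survives constraints. We prove the bound $O(He^{-2\rho H})$, where $\rho$ refers
to the closed loop only, for every stabilizable plant with Gaussian noise, a
smooth strongly convex cost, and finitely many strictly feasible smooth convex
constraints on long-run averages. The gain $\Lone$ is stabilizing at every
feasible order. The factor $H$ is necessary already for one quadratic constraint.
For unconstrained LQR the sharp rate is $e^{-2\rho H}$. In contrast, under a
sparsity pattern, or a hard input bound with bounded noise, $\Lone$ can be
destabilizing for every $H$.
\end{abstract}

\section{Introduction}

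A regulator is often required to minimize one long-run average while keeping
others, such as input power or output variance, within a budget. With state
$x_t\in\bR^n$, input $u_t\in\bR^m$ and $z_t=(x_t,u_t)$, this problem reads
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min\ C_0\quad\text{subject to}\quad C_i\le0\ \ (1\le i\le p),\qquad
x_{t+1}=Ax_t+Bu_t+w_t,\\
&\text{where}\quad C_i:=\lim_{T\to\infty}\frac1T\,\bE\sum_{t=0}^{T-1}c_i(z_t).
\end{aligned}
\end{equation}
The disturbances $w_t\sim\mathcal N(0,I)$ are independent, $x_0=0$, and we
minimize over linear time-invariant policies. The Linear Quadratic Regulator
(LQR) is the case
\begin{equation}\label{eq:LQR}
p=0,\qquad c_0(z)=z^\top Wz,\qquad
W=\begin{bmatrix}Q&S^\top\\ S&R\end{bmatrix}\succ0 .
\end{equation}

A state feedback $u_t=Kx_t$ is the simplest policy to run, but
\eqref{eq:problem} is in general not convex in $K$. For convex $c_i$, the problem
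is convex in the coefficients of a \emph{disturbance response controller} (DRC)
of order $H$ \citep{goulart,agarwal},
\begin{equation}\label{eq:DRC}
u_t=L_1w_{t-1}+\dots+L_Hw_{t-H},\qquad w_s:=0\ \text{ for }s<0 .
\end{equation}
It is therefore attractive to optimize a DRC and then read a gain off the
solution.

\citet[Theorem~2]{zhang} justified this for LQR. Let $K_\star$ be the optimal
gain and $\Lone$ the first coefficient of the optimal DRC $\LH$. If both
$\|A^k\|$ and $\|(A+BK_\star)^k\|$ are at most $\tau e^{-\rho k}$, they proved
\begin{equation}\label{eq:old}
\|K_\star-\Lone\|\le
\frac{2\tau^3\|B\|\|K_\star\|(\|B\|\|Q\|+\|S\|)}
{\lmin(R-SQ^{-1}S^\top)(1-e^{-2\rho})^{5/2}}\;e^{-\rho H}.
\end{equation}
For unstable plants they require a pre-stabilizing gain, and they leave the
constrained and distributed cases open.

\medskip\noindent\textbf{Our contribution.}
We double the exponent in \eqref{eq:old}, replace open-loop stability by
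stabilizability, and allow constraints. Suppose the $c_i$ are smooth and convex,
$c_0$ is strongly convex, and the constraints are strictly feasible
(Assumption~\ref{as:main}). Then $\Lone$ is stabilizing at every feasible order,
and its distance to $K_\star$ is $O(He^{-2\rho H})$, where $\rho$ depends only on
$A+BK_\star$ (Theorem~\ref{thm:main}). Neither strict complementarity nor
independence of the active constraints is needed. A scalar plant with one
quadratic constraint attains this rate (Proposition~\ref{prop:tight}). For LQR
the factor $H$ disappears, and we give an exact error formula and a lower bound
(Theorem~\ref{thm:lqr}). Finally, the relationship can fail under a sparsity
pattern, or under a hard input bound with bounded noise
(Proposition~\ref{prop:negative}). So the question of \citet{zhang} has a
positive answer for average constraints as above and a negative one in these two
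settings.

The DRC as a whole converges in general only at the rate $e^{-\rho H}$, so the
doubled exponent cannot come from bounding all coefficients together. The proof
uses three facts instead. (i) For large $H$, the optimal constrained DRC solves
an unconstrained LQR problem whose weight depends on $H$. (ii) For that weight,
the optimal DRC and the optimal state feedback produce covariances that differ by
$O(He^{-2\rho H})$. (iii) This state feedback therefore satisfies the optimality
conditions of \eqref{eq:problem} to the same accuracy, which forces it to be that
close to $K_\star$.

\medskip\noindent\textbf{Related Work.}
The closest result is \eqref{eq:old}. Finite impulse response approximations
have also been analyzed in multiobjective control \citep{hindi} and in system
level synthesis \citep{sls,zhou}, where the guarantees concern the cost of the
approximation. Such truncation arguments, combined with strong convexity, give
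the rate $e^{-\rho H}$ in our setting; this is the first step of our proof. The
reduction of quadratic constraints to a weighted LQ problem, and the resulting
optimality of static feedback, are classical \citep{khargonekar,gattami}.

Quadratic problems over closed-loop responses split column by column
\citep{wang}. For LQR, each column of the DRC problem is the finite-horizon
problem of \citet{rawlings}, whose shift argument we use in
Theorem~\ref{thm:lqr}(b) and adapt in Lemma~\ref{lem:stable}. It is known that
Riccati iterates converge at twice the closed-loop exponent. \citet{delmoral}
give a closed formula for controllable and observable systems, and \citet{shi}
derive suboptimality bounds for receding-horizon gains. For a stable controllable
plant, the exponents in Theorem~\ref{thm:lqr}(a,b) can be deduced from these
works once the finite-horizon problem is recognized. Lemma~\ref{lem:formula} is a
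version of the closed formula that allows a terminal subspace constraint and
covers every coefficient. These works fix the weights, whereas in
Theorem~\ref{thm:main} the weights move with $H$, and this is what causes the
additional factor $H$. To our knowledge, Theorem~\ref{thm:main} and its matching
lower bound are new. The last step of its proof follows the upper Lipschitz
stability theory of \citet{robinson}.

\section{Preliminaries and Problem Setup}

The pair $(A,B)$ is assumed stabilizable throughout. A matrix is \emph{stable} if
its spectral radius is below one. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the
spectral and Frobenius norms, and $\|v\|_M^2=v^\top Mv$. Constants in $O(\cdot)$
may depend on the problem data and on $\tau,\rho$, but not on $H$ or on a time
index.

\subsection{State-feedback controllers}

For a weight $W\succ0$ partitioned as in \eqref{eq:LQR}, let $P\succ0$ be the
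stabilizing solution of the algebraic Riccati equation, and set
\[
\Psi=R+B^\top PB,\qquad K_W=-\Psi^{-1}(B^\top PA+S).
\]
Then $A+BK_W$ is stable, and the Riccati equation amounts to the identity
\citep{anderson}
\begin{equation}\label{eq:square1}
z^\top Wz=\|x\|_P^2-\|Ax+Bu\|_P^2+\|u-K_Wx\|_\Psi^2,\qquad z=(x,u).
\end{equation}
Hence every square-summable trajectory of $x_{k+1}=Ax_k+Bu_k$ satisfies
\begin{equation}\label{eq:square}
\sum_{k\ge1}z_k^\top Wz_k=\|x_1\|_P^2+\sum_{k\ge1}\|u_k-K_Wx_k\|_\Psi^2 .
\end{equation}
For the general problem, $C_i(K)$ denotes the value of $C_i$ under $u_t=Kx_t$.

\begin{assum}\label{as:main}
The functions $c_0,\dots,c_p$ are convex and $C^4$, and their derivatives up to
order four grow at most polynomially. Moreover $\nabla^2c_0\succeq2\mu I$ for
some $\mu>0$, and some stabilizing gain $K^\circ$ has $C_i(K^\circ)<0$ for
$1\le i\le p$.
\end{assum}

This covers LQR, with or without strictly feasible power and variance bounds. It
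also covers strictly feasible stationary chance constraints
$\Pr(|a^\top z|>b)\le\alpha$, which for centered Gaussian $z$ are variance bounds.

\subsection{Disturbance response controllers}

A linear policy $u_t=\sum_{k\ge1}L_kw_{t-k}$ produces
$z_t=\sum_{k=1}^tZ_kw_{t-k}$, where
\begin{equation}\label{eq:response}
Z_k=\begin{bmatrix}X_k\\L_k\end{bmatrix},\qquad X_1=I,\qquad X_{k+1}=AX_k+BL_k .
\end{equation}
We call $Z=(Z_k)_{k\ge1}$ its \emph{response}. The response of a gain $K$ is
$Z^K_k=[I;K](A+BK)^{k-1}$. Put
\[
|Z|^2=\sum_k\|Z_k\|_F^2,\qquad \Sigma(Z)=\sum_kZ_kZ_k^\top,\qquad
f_i(\Sigma)=\bE_{g\sim\mathcal N(0,\Sigma)}\,c_i(g).
\]
If $|Z|=\infty$, then $C_0=\infty$ by strong convexity. Otherwise
$C_i=f_i(\Sigma(Z))$, and we use this formula to define $C_i(Z)$ on the whole
Hilbert space $\ell^2$ of matrix sequences with $|Z|<\infty$.

Let $\cZ_\infty\subset\ell^2$ be the closed affine subspace defined by
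\eqref{eq:response}, and let $\cZ_H$ consist of its elements with $L_k=0$ for
$k>H$. The optimal $H$-order DRC solves
\begin{equation}\label{eq:PH}
\min_{Z\in\cZ_H}C_0(Z)\quad\text{subject to}\quad C_i(Z)\le0\ \ (1\le i\le p),
\end{equation}
and $H=\infty$ gives \eqref{eq:problem}. We call $H$ \emph{feasible} if
\eqref{eq:PH} has a feasible point. Under Assumption~\ref{as:main}, the minimizer
is then unique, and for $H=\infty$ it is the response $Z^\star$ of a stabilizing
gain $K_\star$ (Lemma~\ref{lem:frozen}). We write $A_\star=A+BK_\star$.

Let $\Xs$ be the sum of the generalized eigenspaces of $A$ for eigenvalues of
modulus below one, and let $\mathcal R_H$ be the range of
$[B,AB,\dots,A^{H-1}B]$. Define
\[
H_0=\min\{H\ge1:\ \Xs+\mathcal R_H=\bR^n\}.
\]
Stabilizability gives $H_0\le n$, and $H_0=1$ if $A$ is stable. An $H$-order DRC
has $|Z|<\infty$ exactly when $X_{H+1}=A^H+\sum_{k=1}^HA^{H-k}BL_k$ has its range
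in $\Xs$. Since $\Xs$ and the range of $A^H$ together span $\bR^n$, the set
$\cZ_H$ is nonempty exactly when $H\ge H_0$.

\section{Main Results}

Fix any $\tau\ge1$ and $\rho>0$ for which $A_\star$ is
$(\tau,e^{-\rho})$-stable, that is,
\begin{equation}\label{eq:decay}
\|A_\star^k\|\le\tau e^{-\rho k}\qquad(k\ge0).
\end{equation}
No such condition is placed on $A$.

\subsection{Stabilizable systems with average constraints}

\begin{thm}[Main Result]\label{thm:main}
Let $(A,B)$ be stabilizable and let Assumption~\ref{as:main} hold. Then all
sufficiently large $H$ are feasible. For every finite feasible $H$, the matrix
$A+B\Lone$ is stable and
\[
\|K_\star-\Lone\|\le c\,He^{-2\rho H},
\]
where $c$ does not depend on $H$. For each $\rho>0$ there is a scalar instance
satisfying \eqref{eq:decay}, with quadratic cost and one quadratic constraint,
whose error is asymptotic to a positive multiple of $He^{-2\rho H}$.
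\end{thm}

The map $K\mapsto\Sigma(Z^K)$ is smooth near $K_\star$, and the $f_i$ are locally
Lipschitz (Lemma~\ref{lem:gauss}). The state feedback $\Lone$ therefore attains
the optimal cost and satisfies the constraints up to $O(He^{-2\rho H})$. We do
not claim that it satisfies them exactly.

\begin{rem}[On the stability assumption]
If $A$ is unstable, a DRC of finite cost relies on exact cancellation of the
unstable modes and should not be run on the plant. It can still be computed, and
its first coefficient is a stabilizing gain. The obstruction in
\citet[Lemma~12]{zhang} concerns low orders only: their Jordan block has $H_0=n$,
so that lemma applies to $H<n$, though not to $H=n$. If a term $K_0x_t$ is added
to \eqref{eq:DRC}, the substitution $\bar u=u-K_0x$ preserves
Assumption~\ref{as:main} and $A_\star$. Theorem~\ref{thm:main} then holds for
$K_0+\Lone$.
\end{rem}

\subsection{The unconstrained LQR}

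\begin{thm}\label{thm:lqr}
Consider \eqref{eq:LQR} with $(A,B)$ stabilizable, and let $H\ge H_0$.
\begin{enumerate}
\item[(a)] With the matrices $D_{H_0}\succeq D_{H_0+1}\succeq\dots\succeq0$ of
\eqref{eq:D} below,
\[
K_\star-\Lone=\Psi^{-1}B^\top(A_\star^\top)^{H-1}D_HA_\star^H .
\]
In particular,
$\|K_\star-\Lone\|\le\tau^2\|\Psi^{-1}B^\top\|\|D_{H_0}\|\,e^{-(2H-1)\rho}$.
If $A$ is stable, then $D_H\preceq G:=\sum_{k\ge0}(A^k)^\top QA^k$.
\item[(b)] The state feedback $\Lone$ satisfies $C_0(\Lone)\le C_0(\LH)$ and
$C_0(\Lone)-C_0(K_\star)=O(e^{-4\rho H})$.
\item[(c)] Suppose $(A,B)$ is controllable, $A_\star$ has spectral radius $r>0$,
and $K_\star q\ne0$ for some eigenvector $q$ of $A_\star$ whose eigenvalue has
modulus $r$. Then, for some $c'>0$ and all large $H$,
\[
\max_{0\le j<n}\|K_\star-L^{(H+j)}_{\star;1}\|\ge c'r^{2H}.
\]
\end{enumerate}
\end{thm}

Under the hypotheses of \eqref{eq:old}, part (a) gives
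\[
\|K_\star-\Lone\|\le
\frac{\tau^4\|B\|\|Q\|}{\lmin(R)(1-e^{-2\rho})}\;e^{-(2H-1)\rho}\qquad(H\ge1).
\]
Every $e^{-\rho}\in(r,1)$ satisfies \eqref{eq:decay} for some $\tau$. Parts (a)
and (c) thus give $\limsup_H\|K_\star-\Lone\|^{1/H}=r^2$ for every problem
covered by (c).

\section{Proofs}

We first solve \eqref{eq:PH} for LQR (Lemma~\ref{lem:formula}). We then relate
the constrained problem to LQR (Lemma~\ref{lem:frozen}) and treat stability
(Lemma~\ref{lem:stable}), before proving Theorem~\ref{thm:main}.
Theorem~\ref{thm:lqr}(a) is the case $k=1$ of Lemma~\ref{lem:formula}. Parts (b)
and (c) are proved in Appendices~\ref{app:perf} and~\ref{app:lower}.

\subsection{Explicit solution for quadratic costs}

Fix $W\succ0$ and write $K=K_W$ and $F=A+BK$. For $H\ge H_0$, define the
symmetric matrix $D_H$ by
\begin{equation}\label{eq:D}
y^\top D_Hy=\min_{v_1,\dots,v_H}\Big\{\sum_{k=1}^H\|v_k\|_\Psi^2
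+\sum_{j\ge0}\|KA^j\xi\|_\Psi^2\ :\
\xi=y+\sum_{k=1}^HF^{H-k}Bv_k\in\Xs\Big\}.
\end{equation}

\begin{lem}\label{lem:formula}
The matrices $D_H$ are well defined, $0\preceq D_{H+1}\preceq D_H$, and
$\|D_H\|\le\kappa\|\Psi\|(1+\|K\|)^2$, where $\kappa$ depends only on $(A,B)$.
If $A$ is stable, then $D_H\preceq G-P$. The minimizer of $\tr(W\Sigma(Z))$ over
$\cZ_H$ satisfies
\begin{equation}\label{eq:V}
V_k:=L_k-KX_k=-\Psi^{-1}B^\top(F^\top)^{H-k}D_HF^H\qquad(1\le k\le H).
\end{equation}
\end{lem}

\begin{proof}
By the definition of $H_0$, there are linear maps $y\mapsto u_k$, depending only
on $(A,B)$, such that $\xi=y+\sum_{k=1}^{H_0}A^{H_0-k}Bu_k\in\Xs$. Let $x_1=0$,
$x_{k+1}=Ax_k+Bu_k$ and $v_k=u_k-Kx_k$. Then
$\sum_kF^{H_0-k}Bv_k=x_{H_0+1}=\xi-y$, so $(v_k)$ is admissible in \eqref{eq:D}
for $H=H_0$. Since $A^j$ decays exponentially on $\Xs$, its cost is at most
$\kappa\|\Psi\|(1+\|K\|)^2\|y\|^2$. Prepending a zero to $(v_k)$ raises $H$ by
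one and changes neither $\xi$ nor the cost.

Thus \eqref{eq:D} minimizes a nonnegative quadratic form in $(y,v)$ under a
linear constraint that is solvable for every $y$. The minimum is a nonnegative
quadratic form in $y$, and it is nonincreasing in $H$. If $A$ is stable, then
$v=0$ is admissible, and its cost is $y^\top(G-P)y$ by \eqref{eq:square} with
$u=0$.

The objective $\tr(W\Sigma(Z))$ is a sum over the columns of $Z$. Each column is
an arbitrary square-summable trajectory from a given state $x$ with $u_k=0$ for
$k>H$. Parameterize it by $v_k=u_k-Kx_k$, $k\le H$. Then
$x_{H+1}=F^Hx+\sum_kF^{H-k}Bv_k$ must lie in $\Xs$. By \eqref{eq:square}, the cost
of the column is $\|x\|_P^2$ plus the objective of \eqref{eq:D} at $y=F^Hx$.

Let $(v_k)$ be optimal for this $y$, and fix $k$ and $h\in\bR^m$. Replacing $v_k$
by $v_k-h$ and $y$ by $y+F^{H-k}Bh$ leaves $\xi$ unchanged. Hence
\[
\|y+F^{H-k}Bh\|_{D_H}^2\le\|y\|_{D_H}^2+\|v_k-h\|_\Psi^2-\|v_k\|_\Psi^2 .
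\]
Equality holds at $h=0$, so the gradients of the two sides agree there. This
gives $B^\top(F^\top)^{H-k}D_Hy=-\Psi v_k$, which is \eqref{eq:V}.
\end{proof}

\subsection{Relationship to an unconstrained problem}

For $\Sigma\succeq0$ and $\lambda\in\bR^p_{\ge0}$, define
\[
W_i(\Sigma)=\tfrac12\bE_{g\sim\mathcal N(0,\Sigma)}\nabla^2c_i(g),\qquad
W(\Sigma,\lambda)=W_0(\Sigma)+\sum_{i=1}^p\lambda_iW_i(\Sigma)\succeq\mu I,
\]
and let $\cL(Z,\lambda)=C_0(Z)+\sum_{i=1}^p\lambda_iC_i(Z)$. The next lemma
collects consequences of the Gaussian interpolation formula \citep{price}. It is
proved in Appendix~\ref{app:aux}.

\begin{lem}\label{lem:gauss}
Under Assumption~\ref{as:main}, the following hold for $0\le i\le p$.
\begin{enumerate}
\item[(a)] $f_i$ and $W_i$ are Lipschitz on bounded sets of positive semidefinite
matrices.
\item[(b)] If $0\preceq\Sigma'\preceq\Sigma$, then $f_i(\Sigma')\le f_i(\Sigma)$
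and $f_0(\Sigma')\le f_0(\Sigma)-\mu\tr(\Sigma-\Sigma')$.
\item[(c)] $C_i$ and $C_0-\mu|\cdot|^2$ are convex and differentiable on
$\ell^2$. The gradient $\nabla C_i(Z)=(2W_i(\Sigma(Z))Z_k)_{k\ge1}$ is Lipschitz
on bounded sets.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:frozen}
Under Assumption~\ref{as:main}, problem \eqref{eq:PH} has a unique minimizer $Z$
for every feasible $H\le\infty$. If $\cZ_H$ contains a strictly feasible point,
there is $\lambda\ge0$ with $\lambda_iC_i(Z)=0$ for all $i\ge1$ such that $Z$
minimizes over $\cZ_H$ both $\cL(\cdot,\lambda)$ and $\tr(W\Sigma(\cdot))$, where
$W=W(\Sigma(Z),\lambda)$. For $H=\infty$, the minimizer is the response of a
stabilizing gain.
\end{lem}

\begin{proof}
The feasible set is closed and convex, and $C_0$ is continuous and strongly
convex. This gives existence and uniqueness. Under strict feasibility, the
Kuhn--Tucker theorem supplies a complementary $\lambda\ge0$ for which $Z$
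minimizes $\cL(\cdot,\lambda)$. By Lemma~\ref{lem:gauss}(c), the convex functions
$\cL(\cdot,\lambda)$ and $\tr(W\Sigma(\cdot))$ have the same gradient at $Z$, so
$Z$ also minimizes the latter. For $H=\infty$, the point $Z^{K^\circ}$ is strictly
feasible, and \eqref{eq:square} shows that $Z=Z^{K_W}$.
\end{proof}

The stability argument uses no multipliers, so it applies at every feasible order.

\begin{lem}\label{lem:stable}
Let $Z\in\cZ_H$ and suppose $A+BL_1$ is not stable. Then some $Z'\in\cZ_H$
satisfies $\Sigma(Z')\preceq\Sigma(Z)$ and $\tr\Sigma(Z')\le\tr\Sigma(Z)-1$.
\end{lem}

\begin{proof}
Since $X_2=A+BL_1$, there is a unit vector $q\in\mathbb C^n$ with $X_2q=\theta q$
and $|\theta|\ge1$. We advance the response by one step in the direction $q$:
\[
U_k=Z_k(I-qq^*)+\theta^{-1}Z_{k+1}qq^* .
\]
This complex sequence is square summable and satisfies \eqref{eq:response},
including the initial condition. Its input blocks vanish for $k>H$. Hence
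$Z'=\operatorname{Re}U$ belongs to $\cZ_H$. Because $(I-qq^*)q=0$,
\[
\sum_kU_kU_k^*=\sum_{k\ge1}Z_k(I-qq^*)Z_k^\top
+|\theta|^{-2}\sum_{k\ge2}Z_kqq^*Z_k^\top
\preceq\Sigma(Z)-Z_1qq^*Z_1^\top .
\]
Taking real parts preserves the semidefinite order, and
$Z'_kZ_k'^\top\preceq\operatorname{Re}(U_kU_k^*)$. Therefore
$\Sigma(Z)-\Sigma(Z')\succeq\operatorname{Re}(Z_1qq^*Z_1^\top)$. The last matrix
is positive semidefinite, with trace $\|Z_1q\|^2\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $Z^H$ denote the minimizer of \eqref{eq:PH}, with blocks $X_k,L_k$. If
$A+BL_1$ were not stable, Lemmas~\ref{lem:stable} and~\ref{lem:gauss}(b) would
give a feasible point of smaller cost. This proves stability. The lower bound is
Proposition~\ref{prop:tight}. For the upper bound it suffices to treat large $H$,
since finitely many orders can be absorbed into $c$. Put
\[
\varepsilon=e^{-2\rho H},\qquad\delta=H\varepsilon .
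\]

\emph{Step 1: feasibility and a first estimate.}
Fix $Y\in\cZ_{H_0}$. For a stabilizing gain $K$ and $h=H-H_0$, define
$Z^{K,H}\in\cZ_H$ by
\[
Z^{K,H}_k=Z^K_k\quad(k\le h),\qquad Z^{K,H}_k=Y_{k-h}(A+BK)^h\quad(k>h).
\]
Its first $h$ blocks are those of $Z^K$, so
\begin{equation}\label{eq:trunc}
\|\Sigma(Z^{K,H})-\Sigma(Z^K)\|\le(|Y|^2+|Z^K|^2)\,\|(A+BK)^h\|^2 .
\end{equation}
Taking $K=K^\circ$, we obtain an order $H_1$, a point $Z^\circ\in\cZ_{H_1}$ and
$\sigma>0$ with $C_i(Z^\circ)\le-\sigma$ for $1\le i\le p$. Every $H\ge H_1$ is
thus strictly feasible.

Taking $K=K_\star$ gives $C_i(Z^{K_\star,H})\le C_i(Z^\star)+a\varepsilon$ for
$0\le i\le p$ and a constant $a$. Let $t=a\varepsilon/\sigma$, which is at most
one for large $H$. By convexity, $(1-t)Z^{K_\star,H}+tZ^\circ$ is feasible and
costs at most $C_0(Z^\star)+O(\varepsilon)$. Strong convexity and the optimality
of $Z^\star$ now give
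\begin{equation}\label{eq:crude}
\mu|Z^H-Z^\star|^2\le C_0(Z^H)-C_0(Z^\star)=O(\varepsilon).
\end{equation}
Let $\lambda$ be a multiplier for $Z^H$ from Lemma~\ref{lem:frozen}. It is bounded
uniformly in $H$, because
\begin{equation}\label{eq:mult}
C_0(Z^\star)\le C_0(Z^H)=\cL(Z^H,\lambda)\le\cL(Z^\circ,\lambda)
\le C_0(Z^\circ)-\sigma\sum_i\lambda_i .
\end{equation}

\emph{Step 2: the associated LQR problem.}
Let $W=W(\Sigma(Z^H),\lambda)$, so that $W\succeq\mu I$ and $\|W\|=O(1)$. Let
$P$, $\Psi$, $K=K_W$, $F=A+BK$ and $D_H$ be the corresponding objects; all of them
depend on $H$. By Lemma~\ref{lem:frozen}, $Z^H$ satisfies \eqref{eq:V}.

By \eqref{eq:square}, $\tr P\le\tr(W\Sigma(Y))$. Hence $P\preceq bI$ for a
constant $b>\mu$. Identity \eqref{eq:square1} with $u=Kx$ gives
$P\succeq\mu(I+K^\top K)+F^\top PF$. It follows that $K$, $\Psi$, $\Psi^{-1}$ and
$|Z^K|$ are bounded, that $D_H$ is bounded by Lemma~\ref{lem:formula}, and that
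\[
\|F^k\|^2\le(b/\mu)(1-\mu/b)^k\qquad(k\ge0).
\]
So $\|L_1-K\|$ is exponentially small in $H$ by \eqref{eq:V}, as is
$\|L_1-K_\star\|$ by \eqref{eq:crude}. In particular,
$\eta:=\|F-A_\star\|=o(1/H)$.

Now expand $F^k=(A_\star+(F-A_\star))^k$. By \eqref{eq:decay}, a term with $j$
factors $F-A_\star$ has norm at most $\tau^{j+1}\eta^je^{-\rho(k-j)}$. For large
$H$ we obtain
\begin{equation}\label{eq:Fdecay}
\|F^k\|\le\tau(e^{-\rho}+\tau\eta)^k\le2\tau e^{-\rho k}\qquad(0\le k\le H).
\end{equation}
Inserting this into \eqref{eq:V} yields
\begin{equation}\label{eq:Vbound}
\|V_k\|=O(e^{-\rho(2H-k)})\quad(1\le k\le H),\qquad\text{so}\qquad
\|L_1-K\|=O(\varepsilon).
\end{equation}
It remains to show that $\|K-K_\star\|=O(\delta)$.

\emph{Step 3: comparison of covariances.}
We have $X_{k+1}=FX_k+BV_k$ for $k\le H$. For $k\le H+1$, the bounds
\eqref{eq:Fdecay} and \eqref{eq:Vbound} therefore give
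\[
\|X_k-F^{k-1}\|\le\sum_{j<k}\|F^{k-1-j}BV_j\|
=O\Big(\sum_{j<k}e^{-\rho(2H+k-2j)}\Big)=O(e^{-\rho(2H-k)}).
\]
Also $L_k-KF^{k-1}=V_k+K(X_k-F^{k-1})$. For $k\le H$ we thus have
$\|Z^H_k-Z^K_k\|=O(e^{-\rho(2H-k)})$, while $Z_k^H$ and $Z_k^K$ both have norm
$O(e^{-\rho k})$. Each of these $H$ indices contributes $O(\varepsilon)$ to
$\Sigma(Z^H)-\Sigma(Z^K)$.

The tails contribute $O(\varepsilon)$ in total. Indeed, $Z^K_{H+j}=Z^K_jF^H$ for
$j\ge1$, and $Z^H_{H+j}=[A^{j-1}X_{H+1};0]$, where $X_{H+1}$ has norm
$O(e^{-\rho H})$ and range in $\Xs$. Hence
\begin{equation}\label{eq:cov}
\|\Sigma(Z^H)-\Sigma(Z^K)\|=O(\delta).
\end{equation}

Let $\Pi$ be the orthogonal projection of $\ell^2$ onto the linear subspace
$\cZ_\infty-Z^\star$. Since $Z^K$ minimizes $\tr(W\Sigma(\cdot))$ over
$\cZ_\infty$, we have $\Pi(WZ^K)=0$, with $W$ acting on each block. On the other
hand, $\nabla\cL(Z^K,\lambda)=2W(\Sigma(Z^K),\lambda)Z^K$. By \eqref{eq:cov} and
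Lemma~\ref{lem:gauss}(a),
\begin{equation}\label{eq:kkt}
|\Pi\nabla\cL(Z^K,\lambda)|=O(\delta),\qquad
C_i(Z^K)=C_i(Z^H)+O(\delta).
\end{equation}

\emph{Step 4: from approximate optimality to distance.}
Let $d=|Z^K-Z^\star|$ and $\mathcal I=\{i\ge1:C_i(Z^\star)=0\}$. By
\eqref{eq:crude}, constraints outside $\mathcal I$ are inactive at $Z^H$ for large
$H$, so their multipliers $\lambda_i$ vanish. The set
\[
\mathcal M=\{\nu\in\bR^p_{\ge0}:\ \nu_i=0\text{ for }i\notin\mathcal I,\ \
\Pi\nabla\cL(Z^\star,\nu)=0\}
\]
does not depend on $H$ and is nonempty by Lemma~\ref{lem:frozen}. It is a
polyhedron, because its last equation is affine in $\nu$ and takes values in the
span of the $p+1$ vectors $\Pi\nabla C_i(Z^\star)$.

We use the error bound of \citet{hoffman}: for a fixed consistent finite system of
linear equations and inequalities, the distance from any point to the solution
set is at most a constant times the violation at that point. The vector $\lambda$
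can violate only the last equation. By \eqref{eq:kkt} and
Lemma~\ref{lem:gauss}(c), the violation is $O(d+\delta)$. Hence some
$\nu\in\mathcal M$ has $\|\nu-\lambda\|=O(d+\delta)$.

Strong convexity of the two Lagrangians gives
\begin{align*}
\cL(Z^K,\nu)&\ge\cL(Z^\star,\nu)+\mu d^2,\\
\cL(Z^\star,\lambda)&\ge\cL(Z^K,\lambda)-O(\delta)\,d+\mu d^2 .
\end{align*}
We add these, use $C_i(Z^\star)=0$ on $\mathcal I$, and apply \eqref{eq:kkt}:
\[
2\mu d^2\le O(\delta)\,d+\sum_{i\in\mathcal I}(\nu_i-\lambda_i)C_i(Z^K)
\le O(\delta)(d+\delta)+\sum_{i\in\mathcal I}(\nu_i-\lambda_i)C_i(Z^H).
\]
The last sum is nonpositive, since $\lambda_iC_i(Z^H)=0$ and $\nu_iC_i(Z^H)\le0$.
Therefore $d=O(\delta)$. As $\|K-K_\star\|\le d$, the bound \eqref{eq:Vbound}
gives $\|L_1-K_\star\|=O(\delta)$.\qed

\section{Examples}

The first example shows that the factor $H$ in Theorem~\ref{thm:main} cannot be
removed.

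\begin{prop}\label{prop:tight}
Let $r\in(0,1)$ and $\beta=\frac{1-r}{1+r}$. Take $A=0$, $B=1$, $c_0=x^2+u^2$ and
$c_1=(u-x)^2-\beta$. Then Assumption~\ref{as:main} holds, $K_\star=A_\star=r$, and
\[
\Lone-K_\star=(1+o(1))\,(1-r^2)^2\,H\,r^{2H+1}\qquad(H\to\infty).
\]
\end{prop}

\begin{proof}
For $|K|<1$ we have $C_0(K)=\frac{1+K^2}{1-K^2}$ and
$C_1(K)=\frac{1-K}{1+K}-\beta$. Every $K\in(r,1)$ is thus strictly feasible, and
$K_\star=r$.

Put $N=H+1$, $y_0=1$, $y_N=0$ and $y_j=L_j$ for $1\le j\le H$. Then
\[
C_0=1+2\sum_{j=1}^Hy_j^2,\qquad C_1=\sum_{j=0}^{N-1}(y_j-y_{j+1})^2-\beta .
\]
For large $H$ there is a multiplier $\lambda$. It is positive because the zero
policy is infeasible, so the constraint is active. Stationarity reads
$y_{j-1}+y_{j+1}=(s+s^{-1})y_j$, where $s\in(0,1)$ solves $s+s^{-1}=2+2/\lambda$.
Hence
\[
y_j=\frac{s^j-s^{2N-j}}{1-s^{2N}},\qquad
y_j-y_{j+1}=\frac{(1-s)(s^j+s^{2N-1-j})}{1-s^{2N}} .
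\]
In particular, $|y_1-s|\le s^{2N-1}$. By \eqref{eq:mult}, $s$ stays away from one.
Together with \eqref{eq:crude}, this shows that $s-r$ is exponentially small, so
$s^{2N}=(1+o(1))r^{2N}$. The equation $C_1=0$ becomes
\[
\frac{1-r}{1+r}=\frac{1-s}{1+s}\cdot\frac{1+s^{2N}}{1-s^{2N}}
+\frac{2N(1-s)^2s^{2N-1}}{(1-s^{2N})^2}.
\]
Subtracting $\frac{1-s}{1+s}$ from both sides gives
\[
\frac{2(s-r)}{(1+r)(1+s)}=(1+o(1))\,2N(1-r)^2r^{2N-1}.
\]
Since $y_1=s+O(r^{2N})$, the claim follows.
\end{proof}

The second example marks the limits of the relationship. Its plant is stable and
decoupled, and the zero gain satisfies the restriction in both cases.

\begin{prop}\label{prop:negative}
Let $n=m=2$, $A=0$ and $B=I$. There is a positive definite quadratic cost for
which $A+B\Lone$ is unstable for every $H\ge1$ in each of the following settings.
\begin{enumerate}
\item[(a)] All coefficients $L_k$ are required to be lower triangular.
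\item[(b)] The first input must satisfy $|u_{t,1}|\le3$ almost surely for all $t$,
and the noise is i.i.d.\ with a suitable bounded law, not depending on $H$, of
mean zero and covariance $I$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $J=\left[\begin{smallmatrix}2&-2\\2&-2\end{smallmatrix}\right]$, so that
$J^2=0$ and $\|J\|=4$. With $P=I+J^\top J$ and $v=u-Jx$, set
\[
c_0=34\|v\|^2+\|x\|_P^2-\|u\|_P^2=\|x\|^2-2v^\top Jx+33\|v\|^2-\|Jv\|^2 .
\]
This is at least $(\|x\|-4\|v\|)^2+\|v\|^2$, so it is positive definite. Since
$X_{k+1}=L_k$, telescoping gives $C_0(Z)=\tr P+34\sum_k\|L_k-JX_k\|_F^2$.

(a) The cost splits over columns, and the pattern does not restrict the first
column. Its optimal value is $L_1e_1=(2,2)^\top$ and $L_ke_1=0$ for $k\ge2$, which
is admissible for every $H\ge1$. Thus $A+B\Lone=\Lone$ is triangular with
eigenvalue $2$. Call the optimal response $Z^\triangle$.

(b) Let $M\ge1$ and take independent noise coordinates. The first is $\pm1$ with
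equal probabilities. The second is $\pm M$ with probability $1/(2M^2)$ each, and
zero otherwise. The cost $C_0(Z)$ is unchanged, and the constraint becomes
\[
\sum_k\big(|(L_k)_{11}|+M|(L_k)_{12}|\big)\le3 .
\]
Both $Z^\triangle$ and the zero policy satisfy it. The optimum $Z$ therefore has
$C_0(Z)\le C_0(Z^\triangle)$ and $|Z|=O(1)$. Here and below, the constants are
independent of both $H$ and $M$.

Setting every $(L_k)_{12}$ to zero produces a response $Z'$ that is admissible in
(a) and has $|Z-Z'|\le3\sqrt2/M$. So $C_0(Z')\le C_0(Z^\triangle)+O(1/M)$, and
strong convexity gives $|Z'-Z^\triangle|=O(M^{-1/2})$. Hence
$|Z-Z^\triangle|=O(M^{-1/2})$. The spectral radius is uniformly continuous on
bounded sets. For one sufficiently large $M$, the first coefficient of $Z$
therefore has spectral radius above $3/2$ for all $H$.
\end{proof}

\section{Conclusion}

On any stabilizable plant, the first coefficient of the optimal DRC for LQR is a
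stabilizing gain that approaches $K_\star$ at the rate $e^{-2\rho H}$. With
Gaussian noise and the costs and average constraints of
Assumption~\ref{as:main}, it is still stabilizing, and the rate becomes
$He^{-2\rho H}$. Neither rate can be improved in general. Under sparsity patterns
or hard input bounds, the first coefficient can destabilize the plant, so a
different conversion is needed there.

\appendix

\section{Performance difference}\label{app:perf}

\begin{proof}[Proof of Theorem~\ref{thm:lqr}(b)]
Let $K=\Lone$, $A_K=A+BK$ and $P_H=P+(A_\star^H)^\top D_HA_\star^H$. By the proof
of Lemma~\ref{lem:formula}, $x^\top P_Hx$ is the least cost of a square-summable
trajectory from $x$ whose inputs vanish after step $H$, and $(Z^H_kx)_{k\ge1}$
attains it. The shifted sequence $(Z^H_{k+1}x)_{k\ge1}$ is such a trajectory from
$A_Kx$. Hence
\[
P_H\succeq[I;K]^\top W[I;K]+A_K^\top P_HA_K .
\]
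Iterating and taking traces gives $C_0(K)\le\tr P_H=C_0(\LH)$. By
\eqref{eq:square},
\[
C_0(K)-C_0(K_\star)=\sum_{k\ge0}\|\Psi^{1/2}(K-K_\star)A_K^k\|_F^2
\le\|\Psi\|\,\|K-K_\star\|^2\,\frac{C_0(K)}{\lmin(W)} .
\]
Since $C_0(K)\le\tr P_H=O(1)$, part (a) finishes the proof.
\end{proof}

\section{Lower bound for LQR}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lqr}(c)]
Fix $s\in(r,r^{1/3})$, so that $\|A_\star^H\|=O(s^H)$. Separating the first
variable in \eqref{eq:D} gives
\[
\|y\|_{D_{H+1}}^2=\min_v\big\{\|v\|_\Psi^2+\|y+A_\star^HBv\|_{D_H}^2\big\}.
\]
Let $\eta_H=\|D_H^{1/2}A_\star^HB\Psi^{-1/2}\|^2=O(s^{2H})$. For every $v$,
\[
\|y\|_{D_H}\le\|y+A_\star^HBv\|_{D_H}+\sqrt{\eta_H}\,\|v\|_\Psi .
\]
The Cauchy--Schwarz inequality then gives
$D_{H+1}\preceq D_H\preceq(1+\eta_H)D_{H+1}$. Consequently $D_H$ has a limit
$D_\infty$ with $\|D_H-D_\infty\|=O(s^{2H})$ and
$D_\infty\succeq D_{H_0}/\prod_{H\ge H_0}(1+\eta_H)$.

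If $D_{H_0}y=0$, the minimizer in \eqref{eq:D} has $v=0$ and $\xi=y$, so
$K_\star y=0$. Apply this to the real and imaginary parts of $q$, normalized to
$\|q\|=1$. Since $K_\star q\ne0$, we get $\gamma:=q^*D_\infty q>0$.

Let $A_\star q=\theta q$ and $y_H=(A_\star^\top)^{H-1}D_\infty q$. Then
$\|y_H\|\ge|q^*y_H|=\gamma r^{H-1}$. For $0\le j<n$, part (a) gives
\[
\Psi\big(K_\star-L^{(H+j)}_{\star;1}\big)q
=\theta^{H+j}\big(B^\top(A_\star^\top)^jy_H+O(s^{3H})\big).
\]
The pair $(A_\star,B)$ is controllable, so
$\max_{0\le j<n}\|B^\top(A_\star^\top)^jy_H\|$ is at least a positive constant
times $\|y_H\|$. Since $s^3<r$, the remainder is negligible, and the claim follows.
\end{proof}

\section{Auxiliaries}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $g,g'$ be independent standard Gaussian vectors, and set
$g_s=\sqrt{1-s}\,\Sigma^{1/2}g+\sqrt s\,\Sigma'^{1/2}g'$. Let $\phi$ be $C^2$ with
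polynomially bounded derivatives. Differentiating $\bE\phi(g_s)$ on $(0,1)$ and
integrating by parts in $g$ and $g'$ gives
\[
\bE\phi(g_1)-\bE\phi(g_0)
=\frac12\int_0^1\tr\big[(\Sigma'-\Sigma)\,\bE\nabla^2\phi(g_s)\big]\,ds .
\]
This does not require $\Sigma$ or $\Sigma'$ to be invertible. Taking for $\phi$
the function $c_i$, or an entry of $\nabla^2c_i$, proves (a). For $\phi=c_i$ the
formula reads
\begin{equation}\label{eq:price}
f_i(\Sigma')-f_i(\Sigma)
=\int_0^1\tr\big[(\Sigma'-\Sigma)\,W_i((1-s)\Sigma+s\Sigma')\big]\,ds .
\end{equation}
Part (b) follows because $W_i\succeq0$ and $W_0\succeq\mu I$.

For (c), write $C_i(Z)=\bE\,c_i(\sum_kZ_k\zeta_k)$ with independent standard
Gaussian vectors $\zeta_k$. The argument of $c_i$ is linear in $Z$ and has mean
square norm $|Z|^2$, which gives both convexity claims. Next,
\[
\Sigma(Z+E)-\Sigma(Z)=\sum_k(Z_kE_k^\top+E_kZ_k^\top)+O(|E|^2).
\]
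Together with \eqref{eq:price} and (a), this gives the formula for the gradient.
The gradient is Lipschitz on bounded sets by (a) and the inequality
$\|\Sigma(Z)-\Sigma(Z')\|\le(|Z|+|Z'|)\,|Z-Z'|$.
\end{proof}

\end{document}
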